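# Delay–Throughput Tradeoffs in Full-Duplex Cloud Networks under Slow Reconfiguration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconfiguration delay does not shrink the capacity region of a cloud network. It does force traffic into batches, and a batch that waits at every hop pays the delay once per hop. We ask how much of this accumulation is unavoidable. We consider $n$ unit-capacity links, arranged in opposite pairs, each carrying one commodity at a time. A change of commodity takes $\delta$ slots, where $\delta$ is at least the number of nodes. On every such network and at every load $\rho\le 1/2$, a centralized policy that knows the arrival rates gives a commodity of rate $\lambda$ mean delay at most $\delta\,(n^{O(\rho)+o(1)}+O(1/\lambda))$, however long its paths are. A power of $n$ is necessary: for each fixed $\rho$, some networks force mean delay $\delta\, n^{\Omega(\rho^2/\log^2(2/\rho))}$ under every policy. Without reverse links, the delay can be $\Omega(\delta\rho^2n^{1/3})$. For each network in the class, we also characterize the rates that can be served within a given delay, up to a factor $1\pm\epsilon$ in rate, a factor $n^{o(1)}$ in delay, and the time needed to fill a batch.

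## I. Introduction

Virtualized networks let an operator reassign transmission and processing resources as demand changes. A reassignment can take minutes, while a packet crosses a running link in milliseconds. Latency is then governed by the number of times a packet must wait for a reconfiguration.

Wang, Llorca, Tulino and Javidi [1] added reconfiguration overhead to the cloud network control problem of [2]. They showed that finite overhead leaves the capacity region unchanged, and proposed an adaptive backpressure policy. This leaves open what latency is attainable in a large network. Forwarding batches hop by hop costs about one reconfiguration delay per hop. End-to-end circuits avoid that cost, but simultaneous circuits must be link-disjoint, which can reduce throughput.

In this paper we show that, with full-duplex unit links and slow reconfiguration, a constant amount of spare capacity removes almost all of the worst-case accumulation. Our contributions are as follows.

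(i) At load $\rho\le1/2$, on any topology with $n$ links, packets need wait only $n^{O(\rho)+o(1)}$ reconfiguration delays on average, plus the time to fill a batch. At inverse-polylogarithmic load, polylogarithmically many suffice (Theorem 3).

(ii) The exponent is positive at every fixed load. Some networks of degree three force it to be $\Omega(\rho^2/\log^2(2/\rho))$. Without reverse links it can stay at $1/3$ or more, however small the fixed load (Theorem 2).

(iii) For each individual network, a linear program describes the rates attainable under a delay constraint, up to the losses stated in the abstract (Theorem 1).

(iv) Packets routable with congestion $\kappa$ can be delivered in $O(k\kappa)+n^{1/k+o(1)}$ rounds of link-disjoint paths, for every $k\ge1$. Unlike the congestion-plus-dilation bound of [5], this has no dilation term (Corollary 2).

The policies are centralized and use the arrival rates. We do not bound their operating cost or the time needed to compute them.

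Section II gives the model and Section III reviews earlier work. Section IV describes the limits that reconfiguration imposes. Section V presents the policy and its guarantees, and Section VI gives extensions. The longer proofs are in the Appendix.

*Notation:* $[x]^+=\max\{x,0\}$. The letters $C$ and $C_\epsilon$ denote positive constants, absolute or depending only on $\epsilon$, whose values may change between occurrences. We write $\Xi_\epsilon=\exp(C_\epsilon\sqrt{\log n\log\log n})$, which is $n^{o(1)}$ for fixed $\epsilon$.

## II. System Model

The network is a directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$ with at most $n$ links, where $n\ge16$. It has no loops or isolated nodes. Every link has capacity one packet per slot. A connection with several separately configurable resource units is represented by parallel links.

### A. Service Model

There are finitely many commodities. Commodity $c$ has a source $s_c$ and a different destination $d_c$. Routing is unrestricted, and packets may be stored at any node. Processing functions are added in Section VI.

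### B. Reconfiguration Delay

A link is configured for one commodity at a time, and in each slot it may send one packet of that commodity. Changing the commodity disables the link for $\delta\ge1$ slots. Our upper bounds use the following assumption.

**Assumption 1.** (a) The network is *full-duplex*: its links come in opposite pairs, called edges. (b) Reconfiguration is *slow*: $\delta\ge|\mathcal V|$.

Part (b) says that a packet can cross the network within one reconfiguration delay.

### C. Queueing Model

The network starts empty, and a packet crosses at most one link per slot. Let $Q^{(c)}(t)$ be the total number of commodity-$c$ packets in the network at the start of slot $t$.

**Assumption 2.** Arrivals of commodity $c$ are i.i.d. over slots, with mean $\lambda_c>0$ and variance at most $\lambda_c$.

Bernoulli and Poisson arrivals qualify. Assumption 2 holds throughout.

### D. Problem Formulation

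**Definition 1.** The *capacity region* $\Lambda$ consists of the rate vectors that can be routed fractionally with at most one unit on each link. The *load* is at most $\rho$ if $\boldsymbol\lambda\in\rho\Lambda$.

**Definition 2.** Following Little's law, the *mean delay* of commodity $c$ is
$$D_c=\frac1{\lambda_c}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,Q^{(c)}(t).$$

We seek the smallest attainable value of $D_c/\delta$ in terms of the network and its load.

## III. Related Work

The guarantees in [1], [2] concern throughput and a cost–backlog tradeoff, with constants that depend on the network. Delay under switching overhead is studied for single-hop systems in [3], [4]. Amir et al. [8] determine the throughput–latency tradeoff of oblivious reconfigurable networks in which any two nodes can be connected directly. Here the physical topology is arbitrary and fixed.

Store-and-forward routing takes $O(\text{congestion}+\text{dilation})$ steps [5]. With edge-disjoint end-to-end circuits in undirected graphs, polynomially many rounds may be needed even at congestion two [6]. If two circuits may share an edge, a polylogarithmic fraction of the fractional throughput can be routed [7]. Low-step flow emulators [9] shorten routes by adding virtual edges, but those edges share physical links fractionally. Rounds of disjoint paths with intermediate stops also occur in quantum routing [10]. We know of no earlier bound for general topologies that has exclusive use of links, a constant loss of throughput, and an arbitrarily small power of $n$ in the latency.

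Our proofs borrow several ideas. Lemma 3 uses Bourgain's random sets [11], together with a per-hop penalty related to that of [12]. Lemma 4 is a direct combination of Räcke's decomposition [13], [14] and the cut-matching game [15]. The multiscale cutting of paths in Lemma 5 resembles the analysis of near-additive spanners [16]. The lower bounds draw on random crossings [17], on Hesse's lattice paths [18], and on the pairwise crossing network of [6].

## IV. Impact of Reconfiguration Delay

A *circuit* is a simple directed path with at least one link. A *configuration* is a set of link-disjoint circuits. A *demand* assigns a nonnegative amount to each ordered pair of nodes, so every rate vector defines a demand.

**Definition 3.** A *plan* for a demand consists of configurations $\mathcal F_1,\dots,\mathcal F_m$, times $\tau_1,\dots,\tau_m\ge0$, and a fractional routing of the demand. Each route is a sequence of circuits from these configurations, called *legs*, each starting where the previous one ends. Each circuit of $\mathcal F_i$ carries at most $\tau_i$. The plan has *size* $m$ and *duration* $\sum_i\tau_i$. Its *depth* is the largest number of legs on a route.

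Let $\Lambda_h$ be the set of rate vectors that have a plan of duration at most one and depth at most $h$. The individual links together form a configuration, so $\Lambda_h=\Lambda$ for $h\ge n$.

**Lemma 1.** *In any network, if a policy has finite mean delays $D_c$, then $\boldsymbol\lambda$ has a plan of duration at most one in which the routes of each commodity $c$ have at most $1+D_c/\delta$ legs on average.*

The proof is in Appendix A. The converse is not immediate, because a plan may have so many configurations that the wait for each leg is long. The next theorem shows that depth is nevertheless the right measure.

**Theorem 1.** *Fix $0<\epsilon\le1/2$.*

*(a) In any network, if some policy has $D_c\le h\delta$ for all $c$, then $(1-\epsilon)\boldsymbol\lambda\in\Lambda_{(h+1)/\epsilon}$.*

*(b) Under Assumption 1, if $(1+\epsilon)\boldsymbol\lambda\in\Lambda_h$, then some policy has*
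$$D_c\le\delta\,(h\,\Xi_\epsilon+C_\epsilon/\lambda_c)\quad\text{for all }c.$$

Part (a) follows from Lemma 1 and Markov's inequality. Part (b) is proved in Section V. The term of order $\delta/\lambda_c$ is the time needed to fill a batch.

The next theorem, proved in Appendix E, shows that no fixed amount of spare capacity makes the worst-case delay subpolynomial.

**Theorem 2.** *For each $0<\rho\le1/2$ there are arbitrarily large networks of the following two kinds. Each has $n$ links, load at most $\rho$, and all rates equal to $\rho/2$. The bounds hold for every $\delta$ and every policy, with $\bar D$ the average of $D_c$ over the commodities.*

*(a) Full-duplex networks with at most three edges per node, in which*
$$\bar D\ge \frac{\delta\, n^{1/(d+1)}}{4d},\qquad d=O\big(\rho^{-2}\log^2(2/\rho)\big).$$

*(b) Directed acyclic networks in which $\bar D\ge\delta\rho^2n^{1/3}/C$.*

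## V. Low-Delay Control under Reconfiguration Delay

### A. Circuit Relay Policy

The policy takes $0<\epsilon\le1/2$ and a plan for $(1+\epsilon)\boldsymbol\lambda$ of duration at most one, size $m$ and depth $h$. Let $F_0$ be the least integer with $(1+\epsilon/6)^{-F_0}\le\epsilon/(100h^2)$, and set
$$b=\lceil20\delta/\epsilon\rceil,\qquad F=\lceil6m(F_0+1)/\epsilon\rceil,\qquad r_c=(1+\epsilon/2)\lambda_cF.$$

1. **Rounds.** A round lasts $b+2\delta$ slots. By Assumption 1(b), this suffices to reconfigure the links and then send $b$ packets of one commodity along each circuit of a configuration.

2. **Frames.** A frame has $F$ rounds. Configuration $\mathcal F_i$ receives $F_i=\lceil(1-\epsilon/6)\tau_iF\rceil+F_0$ of them. These numbers sum to at most $F$.

3. **Tickets.** For every frame $t\in\mathbb Z$ and commodity $c$, make $\lceil r_c\rceil$ independent trials in advance. Each issues a ticket with probability $r_c/\lceil r_c\rceil$. The ticket draws a route of $c$ with probability proportional to its flow, and books its $j$-th leg in frame $t+j-1$. A ticket is *void* if one of its legs, a circuit of $\mathcal F_i$, has more than $F_i$ bookings in the frame concerned.

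4. **Forwarding.** At the start of frame $t$, every valid ticket issued for $t$ takes up to $b$ packets waiting at its source. This batch then advances by one leg per frame.

### B. Performance Analysis

**Lemma 2.** *Under Assumption 1(b), Circuit Relay has $D_c\le C_\epsilon\delta\,(mh\log(2h)+1/\lambda_c)$.*

The proof is in Appendix A. It remains to find plans of small duration, depth and size. The next three lemmas concern connected full-duplex networks, so $|\mathcal V|\le n$. Different components can be controlled separately.

The first lemma trades duration against depth and ignores size.

**Lemma 3.** *For every integer $p\ge1$, every $\boldsymbol\lambda\in\Lambda$ has a plan of duration at most $C(1+(\log_2 n)/p)$ and depth at most $C2^p\log^2n$.*

The second controls size and depth at a polylogarithmic loss in duration. For a node set $S$, let $\partial S$ be the number of links leaving $S$. For a demand $R$, let $\operatorname{sep}_S(R)$ be the total demand with exactly one endpoint in $S$.

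**Lemma 4.** *There are a number $\Phi=\log^{O(1)}n$ and a rooted tree of node sets, called clusters, with the following properties. The root is $\mathcal V$, the leaves are singletons, the children of a cluster partition it into proper subsets, and the height is $O(\log n)$. Every demand $R$ with $\operatorname{sep}_S(R)\le\gamma\,\partial S$ for all clusters $S$ has a plan of duration at most $\gamma\Phi$ and of size and depth at most $\Phi$.*

The third makes any plan small at almost no loss in duration. It uses Lemma 4 only for a small residual demand.

**Lemma 5.** *Let $0<\epsilon\le1$. A demand with a plan of duration $\tau$ and depth $h$ also has a plan of duration at most $(1+\epsilon)\tau$, depth at most $h\,\Xi_\epsilon$, and size at most $\Xi_\epsilon$.*

These lemmas are proved in Appendices B–D.

*Proof of Theorem 1(b).* We may assume $h\le n$. Apply Lemma 5 with parameter $\epsilon/4$ and rescale. This gives a plan for $(1+\epsilon/2)\boldsymbol\lambda$ of duration at most one. Now apply Lemma 2. ∎

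**Theorem 3.** *Under Assumption 1, the following hold with an absolute constant $C$.*

*(a) For $0<\rho\le1$, we have $\rho\Lambda\subseteq\Lambda_h$ with $h=Cn^{C\rho}\log^2n$.*

*(b) At load at most $\rho\le1/2$, some policy has, for all $c$,*
$$D_c\le\delta\Big(n^{C\rho}e^{C\sqrt{\log n\log\log n}}+C/\lambda_c\Big).$$

*(c) At load at most $\log^{-C}n$, some policy has $D_c\le\delta\,(\log^Cn+C/\lambda_c)$ for all $c$.*

*Proof.* (a) Let $C_1$ be the constant of Lemma 3. If $\rho\ge1/(2C_1)$, use $\Lambda_n=\Lambda$. Otherwise take $p=\lceil2C_1\rho\log_2n\rceil$. After scaling by $\rho$, the duration is at most $\rho C_1+1/2\le1$, and $2^p\le2n^{2C_1\rho}$.

(b) Apply (a) at load $3\rho/2$, and then Theorem 1(b) with $\epsilon=1/2$.

(c) At load $\rho$ we have $\operatorname{sep}_S(\tfrac32\boldsymbol\lambda)\le3\rho\,\partial S$. If $\rho\le1/(3\Phi)$, apply Lemmas 4 and 2. ∎

## VI. Extensions

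### A. Service Chains

Suppose that nodes hold unit-rate processing units, which reconfigure as links do. Each packet must pass through a chain of at most $M$ functions. Each function takes one slot of a processing unit and does not change the number of packets. Load $\rho$ now means that a fractional assignment of paths and processing units uses every resource at rate at most $\rho$.

**Corollary 1.** *Under Assumption 1, for fixed $M$ and $\rho\le1/4$, some policy has $D_c\le\delta\,(n^{C\rho+o(1)}+C/\lambda_c)$ for all $c$.*

*Proof.* Cut each path at its processing steps. The transport segments together form a demand of load at most $\rho$. By Theorem 3(a) at load $4\rho$ and Lemma 5, this demand has a plan of duration at most $5/16$, size $n^{o(1)}$ and depth $n^{C\rho+o(1)}$. Add one configuration, of time $\rho$, whose legs are the processing units. Concatenation gives a plan for $\frac32\boldsymbol\lambda$ of duration below one. Lemma 2 applies unchanged, since every leg can handle $b$ packets in a round. ∎

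### B. Delivering a Fixed Set of Packets

In this subsection, a *round* moves one packet along each circuit of a configuration.

**Corollary 2.** *In a full-duplex network, any set of packets routable with at most $\kappa\ge1$ packets per link can be delivered in $O(k\kappa)+n^{1/k+o(1)}$ rounds, for every $k\ge1$.*

*Proof.* We may assume $k\le\log_2n$. Lemmas 3 and 5 give a plan of duration $\tau=O(k\kappa)$, size $m=n^{o(1)}$ and depth $h\le n^{1/k+o(1)}$. Put $F_0=\lceil C\log(n\kappa)\rceil$ and $T=\lceil\tau/(mF_0)\rceil$.

Each packet independently picks a route from the plan and a uniform starting frame among the first $T$. It then takes one leg per frame. Give $\mathcal F_i$ exactly $\lceil2\tau_i/T\rceil+F_0$ rounds per frame. By inequality (1) below, a given circuit is overbooked in a given frame with probability at most $2^{-F_0}$. There are at most $mn(T+h)$ such pairs, so some outcome has no overbooking.

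The schedule has at most $4mF_0(T+h)=O(\tau+mh\log(n\kappa))$ rounds. Finally, $mh\ln\kappa\le\kappa+mh\ln(mh)$. ∎

## VII. Conclusion

In full-duplex networks of unit links with slow reconfiguration, the delay attainable at a given rate is determined by the depth of a fractional circuit plan, up to a small rate margin, a subpolynomial factor and the batching time. At fixed load $\rho\le1/2$, its worst-case exponent in the network size lies between constant multiples of $\rho^2/\log^2(2/\rho)$ and $\rho$. Closing this gap remains open, as do distributed implementation and the inclusion of operating costs.

## Appendix

### A. Proofs of Lemmas 1 and 2

We begin with a standard consequence of total unimodularity.

**Lemma 6.** *Suppose that an integral flow from a multiset $Y$ of nodes to an equally large multiset $Y'$ puts at most $a$ units on each link, where $a$ is a positive integer. Then $Y$ can be matched to $Y'$ so that each matched pair either lies at one node or is joined by a circuit of its own. These circuits use only links of the flow and can be partitioned into $a$ configurations.*

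*Proof.* Close the flow into a circulation through an auxiliary node. The polyhedron of nonnegative circulations with at most one unit on each original link has a totally unimodular description. By [19], an integral point of its $a$-fold dilation is a sum of $a$ of its integral points. Decompose each summand into simple cycles, keep those through the auxiliary node, and delete that node. ∎

*Proof of Lemma 1.* In a window of at most $\delta$ slots, each link carries at most one commodity. The commodity-$c$ packets that move in the window form an integral flow with at most $\delta$ units per link. Lemma 6 replaces this flow by $\delta$ configurations with the same net effect at every node and at most one circuit per moving packet. Different commodities use disjoint links, so their configurations can be merged. The window is thus replaced by $\delta$ configurations of unit time, with circuits labelled by commodities.

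The number of moving packets is at most the backlog at the start of the window plus the arrivals during it. Tile $[0,T)$ by windows at a uniformly random offset. The total time used is $T+O(\delta)$, and the expected number of circuits labelled $c$ is at most
$$\lambda_cT+\delta^{-1}\sum_{t<T}\mathbb E\,Q^{(c)}(t).$$

Divide by $T$. Pass to a subsequence on which $\sum_c\mathbb E\,Q^{(c)}(T)/T\to0$ and the expected frequencies of the labelled configurations converge. In the limit, the circuits labelled $c$ carry a flow of value $\lambda_c$ from $s_c$ to $d_c$. The amounts on these circuits sum to at most $\lambda_c(1+D_c/\delta)$. Decompose this flow into routes. ∎

*Proof of Lemma 2.* If $Z$ is a sum of independent indicators with mean at most $\mu$, Markov's inequality applied to $(1+\theta)^Z$ gives, for $\theta>0$,
$$\Pr[Z\ge(1+\theta)\mu+F_0]\le(1+\theta)^{-F_0}.\tag{1}$$
A circuit of $\mathcal F_i$ receives at most $\frac{1+\epsilon/2}{1+\epsilon}\tau_iF\le(1-\epsilon/3)\tau_iF$ bookings per frame on average. Condition on one ticket and apply (1), with $\theta=\epsilon/6$, to the others. The ticket is void with probability at most $\epsilon/(100h)$.

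Fix $c$ and write $r=r_c$. Let $A_t$ be the arrivals in frame $t-1$, and let $I_t$ and $U_t$ count the issued and void tickets of frame $t$. The source backlog left after loading satisfies $W_t=[W_{t-1}+X_t+bY_t]^+$, where
$$X_t=A_t-bI_t+\epsilon br/8,\qquad Y_t=U_t-\epsilon r/8.$$
So $W_t$ is at most the largest backward partial sum of $X$ plus $b$ times that of $Y$. We use Kingman's bound [20]: for i.i.d. increments of mean $-a<0$ and variance $\sigma^2$, the expected largest partial sum is at most $\sigma^2/(2a)$.

We have $\mathbb EA_t\le(1-\epsilon/4)br$. Hence the $X_t$ are i.i.d. with mean at most $-\epsilon br/8$ and variance at most $2b^2r$. They contribute at most $8b/\epsilon$.

The variable $Y_t$ depends only on the tickets of frames $t-h+1,\dots,t+h-1$. Each residue class modulo $2h$ is therefore an i.i.d. sequence. Its mean is at most $-\epsilon r/10$ and its variance is at most $\lceil r\rceil\epsilon r/(100h)$. After multiplication by $b$, the $2h$ classes together contribute at most $b\lceil r\rceil$.

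Arrivals of the current frame and batches in transit add at most $(h+1)br$ in expectation. Thus $\mathbb E\,Q^{(c)}(t)\le9b/\epsilon+(h+2)br$. Divide by $\lambda_c$. ∎

### B. Proof of Lemma 3

Route $\boldsymbol\lambda$ along simple paths $P$ with amounts $\mu(P)$ and link loads at most one. Set
$$\eta=\frac1{8\log_2n},\qquad H=\Big\lceil1+\frac{\ln(3n)}{\eta}\Big\rceil,\qquad h=2^p(2H+1).$$

**Step 1: duality.** Assign a price $z(u,v)\ge0$ to each ordered pair of distinct nodes. A circuit has the price of its pair of ends. Let $z_j(u,v)$ be the least price of a route from $u$ to $v$ with at most $j$ legs. Write $y_P$ for the value of $z_h$ at the ends of $P$.

By linear programming duality, the least duration of a plan of depth at most $h$ is the maximum of $\sum_P\mu(P)y_P$ over prices under which every configuration costs at most one.

The reversal of a configuration is a configuration, and a configuration has at most $n$ circuits. So we may replace $z(u,v)$ by $(z(u,v)+z(v,u)+1/n)/3$, losing at most a factor of three. A single circuit is a configuration, so now $z$ is symmetric and $1/(3n)\le z\le1$.

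**Step 2: a potential of small variation.** Define
$$\tilde z(v,a)=\min\sum_{i=1}^je^{\eta i}z(u_{i-1},u_i),$$
where the minimum is over sequences $v=u_0,\dots,u_j=a$ with consecutive terms distinct. In particular $\tilde z(v,v)=0$. The minimum is at most $e^\eta$, so a minimizing sequence has $j\le H$.

Let $B(v,r)=\{a:\tilde z(v,a)\le r\}$. By symmetry of $z$,
$$B(u,r)\cap B(v,r)\ne\emptyset\ \Longrightarrow\ z_{2H}(u,v)\le2r.\tag{2}$$
For a nonempty node set $A$, put $f(v)=\min_{a\in A}\tilde z(v,a)$. Prepending one step to a sequence shows that
$$e^{-\eta}f(v)-f(u)\le z(u,v).\tag{3}$$

Consider a single-commodity flow with unit link capacities. Flow may be bought at any node $u$ for $f(u)$ and sold at any node $v$ for $e^{-\eta}f(v)$. The profit is maximized by an integral flow. Its paths form a configuration, so by (3) the maximum profit is at most one.

The dual of this flow problem gives a function $\psi$ with
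$$e^{-\eta}f\le\psi\le f,\qquad\sum_{(u,v)\in\mathcal E}[\psi(v)-\psi(u)]^+\le1.$$
Let $V_P=\sum_{(u,v)\in P}|\psi(v)-\psi(u)|$. Since links come in opposite pairs,
$$\sum_P\mu(P)V_P\le2.\tag{4}$$

We choose $A$ at random. Pick $k$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+3\}$, and include each node independently with probability $2^{-k}$. If $A$ is empty, take $\psi=0$.

**Step 3: distant nodes are separated by many levels.** Say that $r$ *separates* $u$ and $v$ if exactly one of $\psi(u),\psi(v)$ exceeds $r$. We claim that
$$z_{2H}(u,v)>6s\ \Longrightarrow\ \int_s^{2s}\Pr[r\text{ separates }u,v]\,dr\ge\frac{s}{C\log n}.\tag{5}$$

For any node $w$,
$$\int_0^\infty\log_2\frac{|B(w,e^\eta r)|}{|B(w,r)|}\,\frac{dr}r=\eta\log_2|\mathcal V|\le\frac18.$$
So the radii $r\in[s,2s]$ at which this ratio of sizes exceeds two have total length at most $s/4$. On a set of length at least $s/2$, the ratio is therefore at most two for both $u$ and $v$.

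Fix such an $r$. Without loss of generality $a=|B(u,r)|\ge|B(v,r)|$. The ball $B(v,e^\eta r)$ then has at most $2a$ nodes. It is disjoint from $B(u,r)$ by (2), because $e^\eta r\le3s$.

For one value of $k$ we have $1/8<a2^{-k}\le1/4$. Given this value, $A$ meets $B(u,r)$ and misses $B(v,e^\eta r)$ with probability at least $(1-e^{-1/8})/2$. In that event $\psi(u)\le r<\psi(v)$. This proves (5).

**Step 4: every scale contributes.** Let $z(P)$ be the sum of the prices of the links of $P$. All individual links form a configuration, so $\sum_P\mu(P)z(P)\le1$. Paths with $y_P\le2z(P)$ thus contribute at most two to $\sum_P\mu(P)y_P$.

Take any other path, and let $s=2^{-i}y_P/12$ with $1\le i\le p$. Let $v_0$ be its first node. Let $v_{l+1}$ be the first node after $v_l$ with $z_{2H}(v_l,v_{l+1})>6s$, and suppose that the sequence ends at $v_q$.

From $v_l$, the node preceding $v_{l+1}$ can be reached in at most $2H$ legs at price at most $6s$. The same holds from $v_q$ to the end of $P$. So the ends of $P$ are joined by a route with at most $(q+1)(2H+1)$ legs and price at most $6s(q+1)+z(P)$.

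If $q+1\le2^i$, this route has at most $h$ legs and price below $y_P$, which is impossible. Hence $q\ge2^i=y_P/(12s)$.

Now $V_P=\int N_P(r)\,dr$, where $N_P(r)$ counts the links of $P$ whose ends are separated by $r$. Applying (5) to the $q$ consecutive pairs gives
$$\mathbb E\int_s^{2s}N_P(r)\,dr\ge\frac{y_P}{C\log n}.$$
The $p$ intervals $[s,2s]$ have disjoint interiors, so $\mathbb EV_P\ge p\,y_P/(C\log n)$. With (4), this yields $\sum_P\mu(P)y_P\le2+C(\log n)/p$. ∎

### C. Proof of Lemma 4

We use two published results.

*Hierarchical decomposition* [13], [14]. Every connected undirected multigraph with at most $n$ nodes has a tree of clusters of the form described in Lemma 4, with the following property. For a non-leaf cluster $S$ and $v\in S$, let $\pi_S(v)$ count the edges at $v$ that leave the child of $S$ containing $v$. Then the demands $\pi_S(u)\pi_S(v)/\pi_S(S)$ can be routed inside $S$ with congestion $\log^{O(1)}n$. In particular, for some $\alpha=\log^{O(1)}n$ and all $U\subseteq S$, the number of edges between $U$ and $S\setminus U$ is at least
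$$\min\{\pi_S(U),\pi_S(S\setminus U)\}/\alpha.\tag{6}$$

*Cut-matching game* [15]. On an even number $N$ of tokens, there is a randomized rule that proposes $O(\log^2N)$ bisections in sequence. Whichever perfect matchings across them are returned, their union has edge expansion $\Omega(1)$ with positive probability.

For a non-leaf cluster $S$, place $2\pi_S(v)$ tokens at each $v\in S$. By (6) and the max-flow min-cut theorem, the halves of any bisection are joined by an integral flow inside $S$ with at most $\lceil2\alpha\rceil$ units per link. Lemma 6 turns this flow into a perfect matching realized by $\lceil2\alpha\rceil$ configurations. Include their reversals as well.

Playing the game gives a regular graph on the $N$ tokens, of degree $O(\log^2n)$ and expansion $\Omega(1)$. By Cheeger's inequality, after $t=\log^{O(1)}n$ steps its lazy random walk has all transition probabilities at least $1/(2N)$.

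Start two units of walk at every token and discard the surplus at the end. This spreads one unit from each token uniformly over all tokens, using at most $t$ legs and load at most $t$ per circuit. Concatenate this routing with its reversal. It follows that any demand in which each token sends and receives at most $\gamma$ can be routed with at most $2t$ legs and load at most $2t\gamma$.

For a non-root cluster $S$, let $\omega_S$ be the distribution of the tail of a uniformly random link leaving $S$. For a leaf this is a point mass. Route the demand from $u$ to $v$ through the distributions $\omega_S$ of the clusters that separate $u$ from $v$, in their order along the tree path.

Each move is between a cluster $S$ and one of its children, or between two children of $S$. Perform it on the tokens of $S$. The total amount passing through any $\omega_{S'}$ is at most $\gamma\,\partial S'$. So in the moves assigned to $S$, node $v$ sends and receives at most $2\gamma\pi_S(v)$, which is $\gamma$ per token.

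Clusters at equal depth are disjoint, so their configurations can be merged. Summing over the $O(\log n)$ depths proves the lemma. ∎

### D. Proof of Lemma 5

Scale so that $\tau=1$, and let $\mathcal F$ equal $\mathcal F_i$ with probability $\tau_i$. Let $R(u,v)$ be the expected number of circuits of $\mathcal F$ from $u$ to $v$. It suffices to find a plan for $R$ of duration at most $1+\epsilon$ and of size and depth at most $\Xi_\epsilon$. Its routes can then replace the legs of the given plan.

Take the clusters of Lemma 4, and let $k$ be the height of their tree. Below, $S$ ranges over non-root clusters. Set
$$\gamma=\frac\epsilon{3\Phi},\qquad K=\Big\lceil\sqrt{\frac{\log n}{\log\log n}}\Big\rceil,\qquad\Gamma=\frac{600K}\gamma,\qquad N=n^{2/K}.$$
Both $\Gamma^K$ and $N$ are at most $\Xi_\epsilon$.

A *partial plan* is a plan whose routes may also contain *jumps* between arbitrary nodes. Jumps use no circuit. They form a demand $J$, and we write $x_S=\operatorname{sep}_S(J)/\partial S$.

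**Claim.** *For every probability vector $(y_S)$, the demand $R$ has a partial plan of duration one and size at most $\Xi_\epsilon$, with at most $16\Gamma^K$ legs and jumps per route, such that*
$$\sum_Sy_Sx_S\le\gamma,\qquad\max_Sx_S\le W:=2+32(k+1)\Gamma^K.$$

The claim implies the lemma. By the separating hyperplane theorem, some finite mixture of these partial plans has mean $x_S\le2\gamma$ for every $S$. Average $O(W^2\gamma^{-2}\log n)$ independent samples from the mixture. By Hoeffding's inequality, some such average has $x_S\le3\gamma$ for every $S$. Lemma 4 routes its jumps with additional duration $3\gamma\Phi=\epsilon$.

We now prove the claim.

**Step 1: lengths.** Working upward from the leaves, define
$$\bar y_S=y_S+\frac1k\sum_{S'\subsetneq S}\bar y_{S'},\qquad w_S=\frac{\bar y_S}{\partial S}.$$
Summing level by level gives $\sum_S\bar y_S\le(1+1/k)^k<3$.

Let $\ell(u,v)$ be the sum of $w_S$ over clusters containing exactly one of $u,v$. This is a pseudometric. The length of a path is the sum of the lengths of its links. Directly from the definitions:

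- All links together have length at most 6.
- The links inside $S$ have total length at most $2k\,w_S\,\partial S$.
- $\sum_Sy_Sx_S$ is at most the *jump cost* $\sum_{u,v}J(u,v)\ell(u,v)$.

Replace every circuit of length at most $\gamma/(4n)$ by one jump. This costs at most $\gamma/4$.

**Step 2: hubs.** Put $\sigma_j=\Gamma^j$ for $j\in\mathbb Z$, and let $B$ now denote closed balls of $\ell$. Call $v$ *$j$-stable* if $|B(v,\sigma_{j+2})|\le N|B(v,\sigma_j)|$. The product of these ratios over $K$ consecutive values of $j$ is at most $n^2$. So every node is stable at one or more of any $K$ consecutive scales.

For each $j$, choose a maximal set of $j$-stable nodes at pairwise distances above $2\sigma_j$, and call them *hubs*. Assign each $j$-stable node to a hub within distance $2\sigma_j$.

At most $N$ hubs of scale $j$ lie within $2\sigma_{j+1}$ of any node. Indeed, their balls of radius $\sigma_j$ are disjoint. They all lie in $B(v,\sigma_{j+2})$, where $v$ is the hub among them with the smallest ball, and $v$ is stable.

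**Step 3: cutting the circuits.** Consider a remaining circuit, of length $L\in(\sigma_i,\sigma_{i+1}]$. Initially none of its nodes is covered. For $j=i-1,\dots,i-K$ in turn, do the following.

1. Split each maximal stretch of uncovered nodes greedily into blocks of length at most $\sigma_{j+1}$.
2. In each block that contains a $j$-stable node, cover the stretch from the first such node to the last. Call this stretch a *piece of scale $j$*.

In the end all nodes are covered. Consecutive pieces are joined by single links, called *connectors*.

Every block except the last of its stretch has length above $\sigma_{j+1}$ once the following link is included. So the number $b_j$ of pieces of scale $j$ satisfies
$$b_j\le L/\sigma_{j+1}+1+\sum_{j'>j}b_{j'}.$$
Since $L>\sigma_{j+1}$ and $\Gamma\ge4$, induction gives
$$b_j\le3L/\sigma_{j+1},\qquad\sum_jb_j\le4\Gamma^K.\tag{7}$$

Replace each piece of scale $j$ and length at most $\sigma_j$ by a jump. Give every other piece a *type*, consisting of its scale and the ordered pair of hubs of its ends. The type of a connector is the link itself. We call typed pieces and connectors *parts*.

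**Step 4: sampling.** Draw $m_0$ independent copies of $\mathcal F$. Replace each by the set of its parts, which is again a configuration, and give it time $1/m_0$.

For a type $\theta$, let $X_\theta$ count the parts of that type in $\mathcal F$, and let $\hat X_\theta$ be the corresponding sample average. The routing requires an amount $\mathbb EX_\theta$ of this type, and the sample offers $\hat X_\theta$.

Send the fraction $\min\{1,\hat X_\theta/\mathbb EX_\theta\}$ of each required part evenly over the sampled parts of its type. For a piece of scale $j$, this needs an *end jump* of length at most $4\sigma_j$ at each end. A connector needs none. The remaining fraction, the *shortfall*, jumps from the start of the required part to its end. By (7), each route has at most $16\Gamma^K$ steps.

**Step 5: jump cost.** End jumps and short pieces cost at most $8\sigma_j$ per piece of scale $j$. By (7), this is at most $24KL/\Gamma$ per circuit. The total is at most $144K/\Gamma\le\gamma/4$.

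Let $l_\theta$ be the total length of the links that occur in some part of type $\theta$. For a type of scale $j$, link-disjointness gives $X_\theta\le l_\theta/\sigma_j$. The expected shortfall is at most the standard deviation of $\hat X_\theta$, and each unit of it costs at most $\sigma_{j+1}$. Its expected cost is therefore at most $\Gamma l_\theta/\sqrt{m_0}$. The same bound holds for a connector, since then $X_\theta\le1$.

If a piece of scale $j$ contains a given link, both its hubs are within $2\sigma_{j+1}$ of the tail of that link. By Step 2, each link occurs in at most $N^2$ types per scale. Only $K'=K+O(\log(n/\gamma))$ scales occur, so $\sum_\theta l_\theta\le6(K'N^2+1)$.

Choose $m_0=\lceil(12\Gamma(K'N^2+1)/\gamma)^2\rceil\le\Xi_\epsilon$. Then some sample has shortfall cost at most $\gamma/2$. For this sample the whole jump cost is at most $\gamma$.

**Step 6: the bound on $x_S$.** Every jump other than an end jump replaces a portion of a circuit of $\mathcal F$ and has the same ends. These portions are link-disjoint in each realization. Such jumps therefore contribute at most $2\partial S$ to $\operatorname{sep}_S(J)$.

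An end jump of scale $j$ can be separated by $S$ only if $w_S\le4\sigma_j$. Its endpoint in $S$ is an end of a required or sampled piece. The circuit containing that piece has length above $\sigma_{j+1}\ge w_S$.

In any configuration, at most $2\partial S$ circuits cross the boundary of $S$. By Step 1, at most $2k\,\partial S$ circuits of length above $w_S$ lie inside $S$. Each circuit has at most $8\Gamma^K$ ends of pieces.

Apply this count once to the distribution of $\mathcal F$ and once to the sample. End jumps contribute at most $32(k+1)\Gamma^K\partial S$, so $x_S\le W$. ∎

### E. Proof of Theorem 2

We may assume $\bar D<\infty$. Lemma 1 gives a plan of duration at most one whose routes have $\bar h\le1+\bar D/\delta$ legs on average.

*Part (a).* Let $d$ be a sufficiently large multiple of four, let $g=d/4$, and let $L\ge d$ be an integer.

**Construction.** A *site* is a pair $(t,x)$, with layer $t\in\{0,\dots,L\}$ and position $x\in\mathbb Z_{2L}^d$. For each position $x$ and direction $v\in\{\pm1\}^d$, there is a *line* through the sites $(t,x+tv)$. There are $M=(4L)^d$ lines, and one of each direction passes through every site.

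At each site, independently pair these $2^d$ lines uniformly at random. Each pair shares a *junction*, which is an edge between an entry node and an exit node. For each line and each $t<L$, an edge called a *wire* joins its exit node in layer $t$ to its entry node in layer $t+1$. Every edge consists of two opposite links.

Each line carries a commodity of rate $\rho/2$ from its first node to its last. The load is at most $\rho$, degrees are at most three, and $n\le(4L)^{d+1}$.

Let $\Delta$ be the Euclidean distance between positions on the torus, divided by $\sqrt d$. Then $\Delta$ equals 1 across a wire, 0 across a junction, and $L$ between the ends of a commodity. We show that the pairings can be chosen with the following two properties.

**Property 1.** *For $1\le k\le g$ and any $k$ consecutive layers, a set of lines no two of which are paired in these layers has at most $u_kM$ members, where $u_k=12\ln(2k)/k$.*

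Assume $u_k<1$, and fix a set of $uM=\lceil u_kM\rceil$ lines. At a site containing $s$ of them, reveal their partners one at a time. No two are paired with probability at most $\exp(-s(s-1)/2^{d+1})$.

The average of $s$ over a layer is $u2^d\ge2$. By convexity and independence, no two are paired in the $k$ layers with probability at most $e^{-ku^2M/4}$. A union bound over the sets gives
$$(e/u)^{uM}e^{-ku^2M/4}\le e^{-uM}\le e^{-M/d}.$$
There are at most $g(L+1)$ choices of layers, so Property 1 fails with probability below $1/2$.

For the second property, a *chunk* is a non-backtracking walk consisting of $g$ wires and the junction passages between them. At a junction, a walk has at most three options: continue on its line, cross to the partner line, or turn back along the partner line. A *run* is a maximal sequence of wires in the chunk joined by moves of the first kind. A chunk with run lengths $r_1,r_2,\dots$ is *fast* if $\Delta$ between its ends exceeds $4(\sum_ir_i^2)^{1/2}$.

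**Property 2.** *There are at most $ML/d^2$ fast chunks.*

Fix the first directed wire and the sequence of options. Reveal the partner's direction at every junction reached. While all directions seen are distinct, the next junction has not been revealed before, and each unseen direction has conditional probability at least $2^{-d}$. So the sequence of partner directions is within total variation distance $g^22^{-d}$ of an independent uniform sequence.

For independent directions, the displacement is $X=\sum_i\pm r_iv_i$. By symmetry, the first direction may also be taken uniform without changing the law of $\|X\|$. Put $\sigma^2=\sum_ir_i^2$. The coordinates of $X$ are independent Rademacher sums, and each satisfies $\mathbb E\exp(X_l^2/(4\sigma^2))\le\sqrt2$. Thus
$$\Pr[\|X\|^2>16d\sigma^2]\le2^{d/2}e^{-4d}\le2^{-d}.$$
The expected number of fast chunks is at most $2ML\,3^g(g^2+1)2^{-d}\le ML/(2d^2)$. So Property 2 holds with probability at least $1/2$. Fix pairings with both properties.

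**Bounding a configuration.** Cut each circuit of a configuration $\mathcal F$ into chunks, leaving fewer than $g$ wires over. There are at most $2ML/g$ chunks, and their run lengths sum to at most $2ML$.

A run of length $r$ traverses $r-1$ consecutive junctions of its line. It therefore covers $[r-k]^+$ windows of $k$ layers. Runs that cover a given window in the same orientation are link-disjoint, so their lines are distinct and no two are paired there. Property 1 gives $\sum_{\text{runs}}[r-k]^+\le2LMu_k$. Summing over $k\le g$ yields
$$\sum_{\text{runs}}r^2\le CML\ln^2d.$$

Fast chunks have total displacement at most $ML/d$. By the Cauchy–Schwarz inequality, the others have total displacement at most $4\sqrt{(2ML/g)\sum r^2}$. Writing $\Delta(P)$ for the distance between the ends of $P$, we obtain an absolute constant $C_0$ such that
$$\sum_{P\in\mathcal F}[\Delta(P)-g]^+\le C_0ML\,\frac{\ln d}{\sqrt d}.\tag{8}$$

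Along a route with $j$ legs, the terms $[\Delta(P)-g]^+$ sum to at least $L-jg$. The plan has duration at most one, so (8) implies
$$\frac\rho2M(L-g\bar h)\le C_0ML\,\frac{\ln d}{\sqrt d}.$$
Choose $d=O(\rho^{-2}\log^2(2/\rho))$ with $4C_0(\ln d)/\sqrt d\le\rho$. Then $\bar h\ge2L/d$, and hence
$$\bar D\ge\delta L/d\ge\delta\,n^{1/(d+1)}/(4d).$$

*Part (b).* Let $K=\lceil4/\rho\rceil$, let $L$ be any large integer, and put $q=K^2L$. Define directions $v_a=(a,a^2)$ for $1\le a\le K$. The sites are the pairs $(t,x)$ with $1\le t\le L$ and $x\in\mathbb Z_q^2$.

Inside each site, draw $K$ directed curves from left to right, with every two crossing exactly once and no three meeting at a point. Curve $a$ runs from input $a$ to output $a$. Replace each crossing by one link shared by its two curves, keeping the drawing planar. Identify output $a$ of $(t,x)$ with input $a$ of $(t+1,x+v_a)$.

This gives $Kq^2$ lines. Each carries a commodity of rate $\rho/2$, so the load is at most $\rho$. The number of links is $n=O(K^6L^3)$.

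Consider any directed path between the ends of a line of direction $v_a$. Its $L-1$ steps between sites sum to $(L-1)v_a$. This equality holds over the integers, since all coordinates lie in $[0,q)$. By strict convexity of the parabola, every step equals $v_a$. So the path crosses each of its sites from input $a$ to output $a$.

Any two such crossings of one site share a link. For equal indices they share the first link. For different indices they meet by planarity, and then both use the shared link at that meeting point. Hence the circuits of a configuration contain at most one complete crossing of this kind per site.

A route with $j$ legs has at least $L-j+1$ crossings that lie wholly within a leg. Therefore
$$\frac\rho2Kq^2(L-\bar h+1)\le Lq^2.$$
It follows that $\bar h-1\ge L/2$, and so $\bar D\ge\delta L/2\ge\delta\rho^2n^{1/3}/C$. ∎
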